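# A short proof of consistency for the generalized method of moments under group symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abas, Bendory, and Sharon showed that the generalized method of moments (GMM) is consistent, after alignment, when the parameters are identifiable only up to a group action. This paper gives a short proof of their theorem that uses no uniform law of large numbers and no limiting objective function. Near any wrong parameter, one fixed projection of the sample moments stays positive, whereas at the estimator it tends to zero. The argument covers general moment functions, dependent data, and arbitrary groups of continuous maps. We also derive the accompanying corollary on asymptotic normality and optimal weights, and verify its hypotheses for multi-reference alignment.

## I. Introduction

In multi-reference alignment (MRA), an unknown signal $x\in\mathbb R^L$ is seen only through independent observations

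$$y_i=R_{s_i}x+\varepsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Here $R_s$ is the cyclic shift by $s$, the hidden shifts $s_i$ follow an unknown law $\rho$, and $\varepsilon_i\sim\mathcal N(0,\Sigma)$ is independent noise of known covariance. Shifting $x$ and $\rho$ in opposite directions leaves the law of the data unchanged, so only the *orbit* of $(x,\rho)$ can be estimated. Cryo-electron microscopy (cryo-EM) has the same ambiguity, with 3-D rotations in place of shifts.

The *generalized method of moments* (GMM) fits parameters to empirical moments by weighted least squares. Its classical theory, due to Hansen [2], assumes that the moments single out one parameter. Abas, Bendory, and Sharon [1] extended the theory to moments that single out one orbit. Their main theorem [1, Theorem III.4] states that the suitably aligned estimator is consistent. Asymptotic normality and the optimal weights follow as a corollary [1, Corollary III.5].

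The usual proofs of GMM consistency, including the one in [1], approximate the objective function uniformly over the parameter space. We show that it suffices to control a sign. The GMM objective is not a sample average, but the projection of the sample moments onto a fixed vector is one. Wald's covering argument [6] applies directly to this projection, and the theorem follows from two inequalities and one finite cover.

Section II fixes notation. Section III reviews earlier proofs and states the results, Section IV applies them to MRA, and Section V discusses their scope. The regularity conditions and the proofs are in the appendices. Appendix B contains the entire proof of the main theorem.

## II. The Generalized Method of Moments

Let $y_1,y_2,\ldots\in\mathbb R^r$ be observations, each distributed as $y$, and let $\theta_0\in\Theta\subset\mathbb R^p$ be the ground truth. Given a *moment function* $f\colon\Theta\times\mathbb R^r\to\mathbb R^q$, measurable in its second argument, put

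$$g(\theta)=\mathbb E[f(\theta,y)],\qquad g_N(\theta)=\frac1N\sum_{i=1}^N f(\theta,y_i).$$

A GMM estimator $\hat\theta_N$ is any measurable minimizer over $\Theta$ of

$$Q_N(\theta)=g_N(\theta)^TW_N\,g_N(\theta). \tag{2}$$

The weighting matrices $W_N$ may depend on the data, and they converge in probability to a positive definite matrix $W$.

## III. Large Sample Properties

We write $\overset{p}{\to}$ for convergence in probability, $\overset{d}{\to}$ for convergence in distribution, and $o_p(1)$ for a term that tends to zero in probability. When they exist, $G_N(\theta)$ is the Jacobian of $g_N$, $G(\theta)=\mathbb E[\partial f(\theta,y)/\partial\theta^T]$, and

$$G_0=G(\theta_0),\qquad Z_N=\sqrt N\,g_N(\theta_0),\qquad S=\lim_{N\to\infty}\operatorname{Cov}[Z_N].$$

### A. GMM with a unique set of parameters

When $\theta_0$ is the only zero of $g$, the standard proof of consistency [2]–[5] has five parts:

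1. Show that $g$ is continuous.
2. Prove that $\sup_\theta\|g_N-g\|\to0$, using two-sided local approximations, the ergodic theorem, and a finite cover.
3. Deduce that $Q_N$ converges uniformly to $Q=g^TWg$.
4. Use compactness again to bound $Q$ from below away from $\theta_0$.
5. Compare the minimizers of $Q_N$ and $Q$ by an $\varepsilon/3$ argument.

The proof in [1] adapts this scheme to orbits. It passes from pointwise to uniform convergence without further argument. That passage is immediate when $f(\theta,y)=m(\theta)-T(y)$, but a general moment function requires part 2. A recent treatment of maximum likelihood under finite groups of isometries also rests on uniform convergence and a gap [12].

The proof given here keeps only a one-sided fragment of part 2, together with the inequality $Q_N(\hat\theta_N)\le Q_N(\theta_0)$.

Its ingredients are classical. Local envelopes and a finite cover are Wald's method for maximum likelihood [6], which Redner carried over to non-identifiable models [7]. Huber [8] and Pakes and Pollard [9] proved consistency by viewing an estimator as an approximate root of the sample equations. Kitamura and Stutzer [10] used Wald's method with a scalar function of a projection $v^Tf$ to study a different estimator, based on exponential tilting. Our contribution is to combine these ideas into a direct proof for (2) that also accommodates the group.

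### B. GMM with a unique orbit

Let a group $\mathcal A$ act on $\Theta$ by continuous maps $\theta\mapsto a\circ\theta$. This includes every linear action. The group need not be finite or compact, and the maps need not be isometries. The two structural assumptions of [1] are the following.

**Assumption III.1** (Identification). The zero set of $g$ is the orbit $\{a\circ\theta_0:a\in\mathcal A\}$.

**Assumption III.2** (Symmetry). For all $a$, $\theta$, and $i$, we have $f(a\circ\theta,y_i)=f(\theta,y_i)$.

The next result is the main theorem of [1], with the symmetry assumption removed. It is proved in Appendix B.

**Theorem III.3** (Consistency). *Suppose that Assumption III.1 and conditions A.1–A.4 of Appendix A hold. Then one can choose data-dependent elements $a_N\in\mathcal A$ for which*

$$a_N\circ\hat\theta_N\overset{p}{\to}\theta_0 .$$

Under the symmetry assumption, $a_N\circ\hat\theta_N$ is itself a minimizer of (2). The group then plays no further role, and the textbook calculation [4], reproduced in Appendix C, gives the remaining properties.

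**Corollary III.4.** *Suppose that Assumptions III.1 and III.2 and conditions A.1–A.8 hold, and that the matrix $M=(G_0^TWG_0)^{-1}G_0^TW$ is defined, that is, $G_0$ has rank $p$. Then every sequence $a_N$ with $a_N\circ\hat\theta_N\overset{p}{\to}\theta_0$ satisfies*

$$\sqrt N\,(a_N\circ\hat\theta_N-\theta_0)=-MZ_N+o_p(1). \tag{3}$$

*Moreover:*

A. (Asymptotic normality) *The left side of (3) converges in distribution to $\mathcal N(0,MSM^T)$ if and only if $MZ_N$ does. This is the case whenever $Z_N\overset{d}{\to}\mathcal N(0,S)$, and in particular for i.i.d. observations.*

B. (Optimal weights) *In the positive semi-definite order, $MSM^T\succeq(G_0^TS^{-1}G_0)^{-1}$, with equality for $W=S^{-1}$.*

The proof in [1] invokes the central limit theorem for $Z_N$, although its statement does not list it as a hypothesis. Without it the normality claim is false, and part A gives the exact condition. Appendix D contains a counterexample, and also explains our reading of the terms "action" and "ergodic."

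## IV. Application to MRA

We check that all the hypotheses, including the rank condition and the central limit theorem, hold for a generic instance of (1). Let $X$ and $P$ be the discrete Fourier transforms of $x$ and $\rho$, indexed modulo $L$, with $P_0=1$. Suppose that $\Sigma$ is positive definite, $\rho$ has positive entries, $P_1\neq0$, and $X$ has no zero entry.

Let $\Theta$ be the product of a large closed ball about the origin and the simplex, the latter in $L-1$ affine coordinates. The group acts by $(x,\rho)\mapsto(R_sx,R_{-s}\rho)$. Take $f(\theta,y)=m(\theta)-T(y)$, where $T(y)$ lists the distinct monomials of degrees one and two, and $m(\theta)$ is its mean under $\theta$.

The map $m$ is an invariant polynomial, $G_N=G$, and the data are i.i.d. with all moments finite. Since $y$ has a density, no nontrivial combination of the monomials is almost surely constant, so $S$ is positive definite. Only identification and rank remain. After the known $\Sigma$ is subtracted, the two moments in the Fourier domain are

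$$X_kP_k\qquad\text{and}\qquad X_k\overline{X_\ell}\,P_{k-\ell}. \tag{4}$$

Identification from these moments is due to Abbe et al. [11], and we recall the reason. Let $(x',\rho')$ have the same moments, and set $z_k=X_k'/X_k$. The first moment gives $z_0=1$, and the diagonal of the second gives $|z_k|=1$. The entries $(k+1,k)$ show that $z_{k+1}/z_k$ is constant around the cycle. Hence $z_k=w^k$ with $w^L=1$, and the first moment gives $P'_k=w^{-k}P_k$. Thus $(x',\rho')$ lies in the orbit of $(x,\rho)$.

For the rank, let $(\dot x,\dot\rho)\in\ker G_0$, note that $\dot P_0=0$, and set $u_k=\dot X_k/X_k$. Differentiating the same entries of (4) gives

$$u_0=0,\qquad \operatorname{Re}u_k=0,\qquad u_{k+1}-u_k=-\dot P_1/P_1 .$$

Summing the last identity over $k$ yields $\dot P_1=0$. Therefore $u=0$, and the first moment gives $\dot P=0$. So $G_0$ has full column rank.

## V. Discussion

The proof of Theorem III.3 does not establish a uniform law implicitly. To see this, append to $f$ the coordinate $\|\theta-\theta_0\|\,b(y)$, where $b\ge0$ has infinite mean. The law of large numbers then fails at every $\theta\ne\theta_0$. Yet the proof still gives consistency, once each test vector $v$ is padded with a zero.

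The theorem applies to continuous groups, such as the rotations in cryo-EM. The covariance formula does not, either here or in [1], because tangent vectors to the orbit lie in $\ker G_0$ and $M$ is undefined. For Gaussian latent-variable models, Balanov, Bendory, and Edidin [13] obtain the limit law on the normal space to the orbit.

## Appendix

### A. Regularity conditions

These are the conditions of [1], with the same numbering. The theorem uses only the first four.

- **A.1.** The sequence $(y_i)$ is strictly stationary and ergodic.
- **A.2.** The set $\Theta$ is compact and contains $\theta_0$ in its interior.
- **A.3.** Each $f(\cdot,y)$ is continuous, and $\mathbb E[\sup_\theta\|f(\theta,y)\|]<\infty$. (Consequently, $g$ is finite and continuous.)
- **A.4.** Each $W_N$ is positive semi-definite, and $W_N\overset{p}{\to}W$ with $W$ positive definite.
- **A.5.** Each $f(\cdot,y)$ is continuously differentiable, and $G$ is finite.
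- **A.6.** The second moments of $f(\theta,y)$ are finite, and $S$ exists and is positive definite.
- **A.7.** The map $G$ is continuous on a neighborhood $U\subset\Theta$ of the orbit of $\theta_0$.
- **A.8.** We have $\sup_{\theta\in U}\|G_N(\theta)-G(\theta)\|\overset{p}{\to}0$.

We use Birkhoff's ergodic theorem in its scalar form: under A.1, if $h$ is real valued and $\mathbb E|h(y)|<\infty$, then $\frac1N\sum_{i=1}^Nh(y_i)\to\mathbb E[h(y)]$ almost surely. For i.i.d. data, this is the ordinary law of large numbers.

### B. Proof of Theorem III.3

*Step 1: The sample moments at the estimator tend to zero.* By the ergodic theorem, $g_N(\theta_0)\to g(\theta_0)=0$. Hence

$$\lambda_{\min}(W_N)\,\|g_N(\hat\theta_N)\|^2\le Q_N(\hat\theta_N)\le Q_N(\theta_0)\overset{p}{\to}0 .$$

Since $\lambda_{\min}(W_N)\overset{p}{\to}\lambda_{\min}(W)>0$, it follows that $g_N(\hat\theta_N)\overset{p}{\to}0$.

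*Step 2: The estimator avoids a ball around each point off the orbit.* Let $t\in\Theta$ be such a point, so that $v=g(t)\neq0$. For an open ball $B$ of $\Theta$ centered at $t$, put

$$h_B(y)=\inf_{\theta\in B}v^Tf(\theta,y).$$

As $B$ shrinks to $t$, condition A.3 and dominated convergence give $\mathbb E[h_B(y)]\to v^Tg(t)=\|v\|^2$. Fix $B$ with $\mathbb E[h_B(y)]>0$. Whenever $\hat\theta_N\in B$,

$$\frac1N\sum_{i=1}^Nh_B(y_i)\le v^Tg_N(\hat\theta_N).$$

The left side tends to a positive constant by the ergodic theorem. The right side tends to zero in probability by Step 1. Therefore $\mathbb P(\hat\theta_N\in B)\to0$.

*Step 3: Alignment.* Let $D(\theta)=\inf_{a\in\mathcal A}\|a\circ\theta-\theta_0\|$, which vanishes on the orbit. For $\delta>0$, the set

$$K=\{D\ge\delta\}=\bigcap_{a\in\mathcal A}\{\theta\in\Theta:\|a\circ\theta-\theta_0\|\ge\delta\}$$

is closed, hence compact, and it misses the orbit. Finitely many of the balls from Step 2 cover it, so $\mathbb P(\hat\theta_N\in K)\to0$. Thus $D(\hat\theta_N)\overset{p}{\to}0$. Choosing $a_N$ with $\|a_N\circ\hat\theta_N-\theta_0\|<D(\hat\theta_N)+1/N$ completes the proof. ∎

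*Measurability.* The infimum defining $h_B$ may be taken over a countable dense subset of $B$. Since $C(\Theta,\mathbb R^p)$ is separable, the infimum defining $D$ may be taken over a fixed sequence in $\mathcal A$. We take $a_N$ to be its first suitable member.

### C. Proof of Corollary III.4

*Proof of (3) and of asymptotic normality.* Write $\tilde\theta_N=a_N\circ\hat\theta_N=\theta_0+e_N$, so that $e_N\overset{p}{\to}0$. By Assumption III.2, $\tilde\theta_N$ minimizes $Q_N$. With probability tending to one, it lies in a fixed open Euclidean ball about $\theta_0$ contained in $U$. The gradient of $Q_N$ then vanishes at $\tilde\theta_N$, and the fundamental theorem of calculus gives

$$0=A_N\,g_N(\tilde\theta_N)=A_N\,g_N(\theta_0)+A_NH_Ne_N,$$

where

$$A_N=G_N(\tilde\theta_N)^TW_N,\qquad H_N=\int_0^1G_N(\theta_0+se_N)\,ds .$$

By A.7 and A.8,

$$\sup_{0\le s\le1}\|G_N(\theta_0+se_N)-G_0\|\le\sup_U\|G_N-G\|+\sup_{0\le s\le1}\|G(\theta_0+se_N)-G_0\|\overset{p}{\to}0 .$$

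Hence $A_N\overset{p}{\to}G_0^TW$ and $A_NH_N\overset{p}{\to}G_0^TWG_0$, which is invertible. With probability tending to one, therefore,

$$\sqrt N\,e_N=-(A_NH_N)^{-1}A_NZ_N=-(M+o_p(1))Z_N .$$

The vectors $Z_N$ have mean zero and bounded covariance by A.6, so they are bounded in probability. This proves (3). Part A follows from Slutsky's theorem and, for i.i.d. data, the classical central limit theorem. ∎

*Proof of the optimality of $W=S^{-1}$.* This is the Gauss–Markov identity. Put $V=(G_0^TS^{-1}G_0)^{-1}$, and let $M_*=VG_0^TS^{-1}$ be the value of $M$ at $W=S^{-1}$. For every positive definite $W$ we have $MG_0=I$, and so $MSM_*^T=MG_0V=V$. In particular $M_*SM_*^T=V$, and

$$MSM^T-V=(M-M_*)S(M-M_*)^T\succeq0 .\qquad∎$$

### D. Remarks on the hypotheses

The proofs above do not depend on this appendix. It shows that our reading of [1] loses nothing.

*1) Continuity of the action.* In [1] the group acts on a vector space, and continuity is left implicit. It cannot be dropped. Take $\Theta=[-2,2]$, $\theta_0=1$, $f(\theta,y)=\theta^2-1-y$, $W_N=1$, and i.i.d. standard normal data. Let a group of order two exchange $1$ and $-1$ and fix all other points. Every other hypothesis holds. The nonpositive minimizer of $Q_N$ almost surely differs from $-1$, so no group element moves it toward $\theta_0$.

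*2) The central limit theorem.* Herrndorf [14] constructed a strictly stationary, strongly mixing (hence ergodic) sequence of centered orthonormal variables $y_i$ for which $N^{-1/2}\sum_{i\le N}y_i$ does not converge in distribution to $\mathcal N(0,1)$. Take the trivial group, $\Theta=[-1,1]$, $\theta_0=0$, $f(\theta,y)=\theta-y$, and $W_N=1$. Conditions A.1–A.8 hold with $G_0=S=M=1$. The estimator equals the sample mean with probability tending to one, so the normal limit fails.

*3) Ergodicity.* We use this term in its standard sense, as in [2], [5]. In [1] it is described as mean-square convergence of the sample mean of the $y_i$, and the pointwise limit $g_N(\theta)\to g(\theta)$ is taken for granted.

Convergence of the sample mean alone is insufficient. Let $y_i=\xi\eta_i$, where $\xi$ is uniform on $\{0,1\}$, the $\eta_i$ are uniform random signs, and all are independent. For $f(\theta,y)=\theta-y^2$ on $\Theta=[0,1]$, we have $\theta_0=1/2$ but $\hat\theta_N=\xi$.

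If stationarity and the pointwise limit in probability are assumed in place of A.1, both results still hold. Only the proof that $\mathbb P(\hat\theta_N\in K)\to0$ changes, and we use a device from the theory of stochastic equicontinuity [15]. For nonempty $K$, fix $0<c<\min_K\|g\|$ and a finite $\epsilon$-net $F\subset K$. Let

$$\omega_\epsilon(y)=\sup_{\|\theta-t\|\le\epsilon}\|f(\theta,y)-f(t,y)\|.$$

Whenever $\hat\theta_N\in K$,

$$\min_{t\in F}\|g_N(t)\|-\|g_N(\hat\theta_N)\|\le\frac1N\sum_{i=1}^N\omega_\epsilon(y_i).$$

By the pointwise limit and Step 1, the left side exceeds $c$ with probability tending to one. Markov's inequality gives $\limsup_N\mathbb P(\hat\theta_N\in K)\le\mathbb E[\omega_\epsilon(y)]/c$. This bound tends to zero with $\epsilon$, by uniform continuity of $f(\cdot,y)$ and dominated convergence.

## References

[1] A. Abas, T. Bendory, and N. Sharon. The generalized method of moments for multi-reference alignment. *IEEE Transactions on Signal Processing*, 70:1377–1388, 2022. arXiv:2103.02215.

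[2] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50(4):1029–1054, 1982.

[3] L. P. Hansen. Proofs for large sample properties of generalized method of moments estimators. *Journal of Econometrics*, 170(2):325–330, 2012.

[4] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4, pages 2111–2245. Elsevier, 1994.

[5] A. R. Hall. *Generalized Method of Moments*. Oxford University Press, 2005.

[6] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

[7] R. Redner. Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Annals of Statistics*, 9(1):225–228, 1981.

[8] P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 221–233, 1967.

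[9] A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. *Econometrica*, 57(5):1027–1057, 1989.

[10] Y. Kitamura and M. Stutzer. An information-theoretic alternative to generalized method of moments estimation. *Econometrica*, 65(4):861–874, 1997.

[11] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Transactions on Information Theory*, 65(6):3565–3584, 2019.

[12] K. Mallik. Orbit-Hausdorff consistency of maximum likelihood estimators for the folded normal model and finite Gaussian mixtures. arXiv:2509.12206, 2025.

[13] A. Balanov, T. Bendory, and D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095, 2026.

[14] N. Herrndorf. Stationary strongly mixing sequences not satisfying the central limit theorem. *Annals of Probability*, 11(3):809–813, 1983.

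[15] W. K. Newey. Uniform convergence in probability and stochastic equicontinuity. *Econometrica*, 59(4):1161–1167, 1991.
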